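# A short convergence proof for adaptive discretization in semi-definite and semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Teo, Yang and Wu (2007) gave a discretization algorithm for combined semi-definite and semi-infinite programs. They showed that its accumulation points are optimal when the first discretized feasible set is compact. We give a shorter proof for constraint data that are continuous on a compact interval, as their argument also requires. The proof compares the violation at a fixed grid point with one continuous function, the supremum of the violations over all points that the algorithm ever retains. Compactness of the feasible set is needed only to guarantee that iterates and accumulation points exist. We also include the standard proof that the semi-definite reformulation of a convex quadratic problem is exact, and apply both results to feasible envelope-constrained filter problems with continuous data.

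**Keywords** Envelope-constrained filter · Semi-infinite programming · Semi-definite programming · Discretization algorithm · Cutting plane method

## 1 Introduction

An envelope-constrained (EC) filter must keep its response to a known signal between two prescribed curves while amplifying noise as little as possible (Evans et al. 1977). A robust EC filter accepts some extra noise in exchange for a margin between the response and the curves. With finitely many orthonormal basis functions, both designs become convex programs with constraints at every instant of a time interval (Tseng et al. 1999, 2000).

Li et al. (2007) rewrote these programs as combined semi-definite and semi-infinite programming (SDSIP) problems. Their algorithm searches increasingly fine grids and retains a point of greatest violation. Related algorithms appear in Li et al. (2004, 2006), and earlier discretization methods in Reemtsen (1991, 1994). The main convergence result, Theorem 4.1 of Li et al. (2007), says that every accumulation point of the iterates is optimal if the first discretized feasible set is compact. Its proof has two cases. Each case extracts further subsequences, so that the selected constraint index is constant and the selected points converge, and approximates an arbitrary parameter by moving grid points.

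The algorithm belongs to the cutting plane family of Cheney and Goldstein (1959), Kelley (1960) and Blankenship and Falk (1976). The closest short proofs for this family follow two routes. The first passes to a limit of the selected points, as in Lemma 3.4 of Schmid and Poursanidis (2021), who also allow constraints to be discarded. The second, going back to Kelley, compares an iterate with a later one and shows that the selected violations tend to zero. Lemma 2 of Harwood et al. (2019) is a concise version of it. That lemma requires each selected violation to be at least a fixed fraction of the largest one, which a grid search does not guarantee.

The aim of this paper is to shorten the argument further. We collect all points retained during the entire run into one set $E$. At each iterate, the violation on the current grid is at most the violation on $E$. The latter is a fixed continuous function which vanishes at every accumulation point, so a single limit gives feasibility on all the grids. No limit of selected points or comparison of two iterates is needed, and iterations with and without a new constraint are treated together. The underlying principle, that limit points satisfy all accumulated cuts, is classical. Our contribution is this arrangement of the proof. The saving is substantial relative to Li et al. (2007) and more modest relative to Kelley's argument.

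Sect. 2 states the filter problems, and Sect. 3 treats their semi-definite reformulation. Sect. 4, which is independent of the others, proves the convergence theorem for continuous constraint data. Sect. 5 applies it to filter design.

## 2 Problem formulations

### 2.1 EC and robust EC filters

Let $\Theta:[0,T]\to\mathbb R^N$ list the responses of the basis filters, let $\xi^-$ and $\xi^+$ be the mask boundaries, and let $\beta>0$ be a weight. All these functions are assumed continuous. The EC problem is

$$
\text{(EC)}\qquad \min\ \|x\|^2\quad\text{s.t.}\quad \xi^-(t)\le\Theta(t)^Tx\le\xi^+(t),\quad t\in[0,T].
$$

If (EC) is feasible, it has a unique solution $x^*$, the point of least norm in a closed convex set. For $\delta>0$, the robust problem is then

$$
\begin{aligned}
\text{(REC)}\qquad \min\quad&-\sigma\\
\text{s.t.}\quad&\xi^-(t)+\beta(t)\sigma\le\Theta(t)^Tx\le\xi^+(t)-\beta(t)\sigma,\quad t\in[0,T],\\
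&\|x\|^2\le(1+\delta)\|x^*\|^2,\qquad\sigma\ge0.
\end{aligned}
$$

### 2.2 Semi-infinite convex quadratic programming

With $z=x$ or $z=(x,\sigma)$, both problems take the form

$$
\min\ z^TQ_0z+b_0^Tz+c_0\quad\text{s.t.}\quad z^TQ(\tau)z+b(\tau)^Tz+c(\tau)\le0,\quad\tau\in J, \tag{1}
$$

where $Q_0$ and all $Q(\tau)$ are positive semi-definite. The index set $J$ may be arbitrary. For the filter problems it is $\{1,\dots,p\}\times[0,T]$, where $p$ is the number of constraint families, some of which may be constant in $t$.

## 3 Property of the optimal solution

This section recovers Theorems 3.1 and 3.2 and Corollary 3.1 of Li et al. (2007). The argument is the usual Schur complement calculation (compare Fujie and Kojima 1997) and is included for completeness.

Write $A\bullet Y=\operatorname{tr}(AY)$ for symmetric matrices, and let $e_1$ be the first unit vector. Put

$$
P_0=\begin{pmatrix}c_0&b_0^T/2\\ b_0/2&Q_0\end{pmatrix},\qquad
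P(\tau)=\begin{pmatrix}c(\tau)&b(\tau)^T/2\\ b(\tau)/2&Q(\tau)\end{pmatrix}.
$$

In the variable $y=(1,z^T)^T$, problem (1) minimizes $y^TP_0y$ over

$$
F=\{y: y_0=1,\ y^TP(\tau)y\le0\ \text{ for all }\tau\in J\}.
$$

Its *lifted problem* minimizes $P_0\bullet Y$ over

$$
\Phi=\{Y\succeq0: Y_{00}=1,\ P(\tau)\bullet Y\le0\ \text{ for all }\tau\in J\}.
$$

**Lemma 3.1** *Let $P$ be a symmetric matrix of the above block form whose lower right block $Q$ is positive semi-definite. If $Y\succeq0$, $Y_{00}=1$ and $y=Ye_1$, then $y^TPy\le P\bullet Y$.*

*Proof* Write $Y=\begin{pmatrix}1&z^T\\ z&Z\end{pmatrix}$ and $W=(-z\ \ I)$. Then $Z-zz^T=WYW^T\succeq0$, so

$$
P\bullet Y-y^TPy=Q\bullet(Z-zz^T)\ge0.\qquad\square
$$

**Theorem 3.1** *Suppose that $Q(\tau)\succeq0$ for all $\tau\in J$.*

(i) *$F=\{Ye_1:Y\in\Phi\}$.*

(ii) *If also $Q_0\succeq0$, then problem (1) and its lifted problem have the same infimum, and the maps $Y\mapsto Ye_1$ and $y\mapsto yy^T$ send optimal solutions to optimal solutions.*

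*Proof* If $Y\in\Phi$, then $Ye_1\in F$ by Lemma 3.1. If $y\in F$, then $yy^T$ belongs to $\Phi$ and has first column $y$. This proves (i). When $Q_0\succeq0$, the first map does not increase the cost, again by Lemma 3.1, and the second preserves it. This proves (ii). □

## 4 Discretization algorithm

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the Frobenius norm. We consider

$$
\begin{aligned}
(\mathrm P_0)\qquad\inf\quad&C\bullet X\\
\text{s.t.}\quad&A_i\bullet X=a_i,\quad i=1,\dots,l,\\
&B_q(t)\bullet X\le b_q(t),\quad t\in[T_1,T_2],\ q=1,\dots,p,\\
&X\succeq0,
\end{aligned}
$$

where $B_q:[T_1,T_2]\to S^n$ and $b_q:[T_1,T_2]\to\mathbb R$ are continuous. Li et al. (2007) use this continuity in their proof without stating it. Remark 3 shows that it cannot be omitted.

Define the violation at a point $t$, and on a nonempty set $S\subset[T_1,T_2]$, by

$$
v(X,t)=\max\Big\{0,\ \max_{1\le q\le p}\big(B_q(t)\bullet X-b_q(t)\big)\Big\},\qquad v(X,S)=\sup_{t\in S}v(X,t).
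$$

Let

$$
M(S)=\{X\succeq0: A_i\bullet X=a_i\ (i=1,\dots,l),\ v(X,S)=0\}.
$$

The grids

$$
\Omega_j=\{T_1+i2^{-j}(T_2-T_1): i=0,\dots,2^j\},\qquad j\ge1,
$$

are nested and have dense union. The feasible set of $(\mathrm P_0)$ is $\mathcal F=M([T_1,T_2])$, and the first discretized feasible set is $\mathcal F_1=M(\Omega_1)$.

**Lemma 4.1** *For each nonempty $S\subset[T_1,T_2]$, the function $v(\cdot,S)$ is finite and continuous. In particular, $M(S)$ is closed.*

*Proof* Finiteness holds because $v(X,\cdot)$ is continuous on $[T_1,T_2]$. With $L=\max_{q,t}\|B_q(t)\|$, the Cauchy–Schwarz inequality gives $v(X,t)\le v(X',t)+L\|X-X'\|$. Taking suprema over $S$ shows that $v(\cdot,S)$ is $L$-Lipschitz. □

**Discretization algorithm**

*Step 1.* Put $E_1=\Omega_1$ and $k=1$.

*Step 2.* Choose a minimizer $X_k$ of $C\bullet X$ over $M(E_k)$.

*Step 3.* Choose any integer $n_k\ge k$ and a maximizer $t_k$ of $v(X_k,\cdot)$ over $\Omega_{n_k}$.

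*Step 4.* Put $E_{k+1}=E_k\cup\{t_k\}$ if $v(X_k,t_k)>0$, and $E_{k+1}=E_k$ otherwise. Increase $k$ by one and return to Step 2.

**Remark 1** Every infinite run of the eight-step algorithm of Li et al. (2007) is a run of this one. Their grid counter satisfies $\bar k\ge k$, since both counters start at 1 and $\bar k$ increases whenever $k$ does. For each $k$, the loop between their Steps 4 and 5 ends, because $\bar k$ increases while its threshold $N_m$ stays fixed. Take $\Omega_{n_k}$ to be the last grid searched in that loop. Their Step 6 then adds a point of greatest positive violation. Their Step 8, reached when this grid shows no violation, keeps the current set and iterate.

As in their proof, we disable the practical stopping test and read the "sup" printed in their Step 2 as "inf".

**Theorem 4.1** *Suppose that all $B_q$ and $b_q$ are continuous. Then every accumulation point of a sequence $\{X_k\}$ generated by the algorithm is an optimal solution of $(\mathrm P_0)$.*

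*Proof* Let $X_k\to\bar X$ along a subsequence, and put $E=\bigcup_kE_k$. The sets $M(E_k)$ are closed and decreasing, so $\bar X$ lies in all of them. Thus $\bar X\in M(E)$.

Fix a grid point $s\in\Omega_j$. For every $k\ge j$,

$$
v(X_k,s)\le v(X_k,t_k)\le v(X_k,E). \tag{2}
$$

The first inequality holds because $s\in\Omega_{n_k}$, and the second because $v(X_k,t_k)=0$ unless $t_k\in E$. By Lemma 4.1, we may pass to the limit at the two ends of (2):

$$
v(\bar X,s)\le v(\bar X,E)=0.
$$

The grid points are dense and $v(\bar X,\cdot)$ is continuous, so $\bar X\in\mathcal F$.

Finally, each $X\in\mathcal F$ belongs to every $M(E_k)$. Hence $C\bullet X_k\le C\bullet X$, and in the limit $C\bullet\bar X\le C\bullet X$. □

**Remark 2** Li et al. (2007) assume that $\mathcal F_1$ is compact and that $(\mathrm P_0)$ and its dual are solvable with equal values. Theorem 4.1 needs none of these assumptions, so it contains their theorem. If $\mathcal F_1$ is compact and $\mathcal F\ne\emptyset$, the inclusions $\mathcal F\subset M(E_k)\subset\mathcal F_1$ show in addition that Step 2 is always solvable and that an accumulation point exists.

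Combining (2) with the Lipschitz bound of Lemma 4.1 gives $v(X_k,\Omega_{n_k})\le L\|X_k-\bar X\|$. This is the counterpart of Kelley's estimate, with the accumulation point in place of a later iterate.

**Remark 3** Some regularity in $t$ is necessary even when $\mathcal F_1$ is compact. Take $n=1$ and minimize $-X$ subject to $0\le X\le b(t)$, where $b$ equals 1 at every grid point and 0 elsewhere. Then $\mathcal F_1=[0,1]$ and $X_k=1$ for all $k$, whereas $\mathcal F=\{0\}$.

## 5 Application to the filter problems

The lifted forms of (EC) and (REC) are instances of $(\mathrm P_0)$. In both, the last diagonal entry of $Y$ can be increased indefinitely without violating any constraint. Thus $\mathcal F_1$ is unbounded whenever it is nonempty, and the compactness hypothesis of Li et al. (2007) fails for these formulations. Theorem 4.1 nevertheless applies.

**Corollary 5.1** *Suppose that the data in Sect. 2.1 are continuous and that (EC) is feasible. Apply the algorithm to the lifted form of (EC) or (REC). Then Step 2 is always solvable. Write the first columns of the iterates $Y_k$ as $y_k=(1,z_k^T)^T$. The sequence $\{z_k\}$ is bounded, and each of its accumulation points solves the corresponding filter problem. For (EC), $z_k\to x^*$.*

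*Proof* Let $z^\circ$ be the feasible point $x^*$ for (EC), or $(x^*,0)$ for (REC). Let $K$ consist of the points that satisfy the constraints at $t\in E_1$ and cost no more than $z^\circ$. This closed set is bounded. For (EC), it lies in the ball of radius $\|x^*\|$. For (REC), the norm constraint bounds $x$, and

$$
0\le2\beta(0)\sigma\le\xi^+(0)-\xi^-(0).
$$

Hence the quadratic problem constrained only at $t\in E_k$ has a minimizer, and all its minimizers lie in $K$. Apply Theorem 3.1 to that problem. It shows that Step 2 is solvable, that $z_k\in K$, and that $y_ky_k^T$ is also an admissible choice in Step 2.

Each constraint is affine in $z$ or independent of $t$. An affine constraint has the same lifted value at $Y_k$ and $y_ky_k^T$. A constraint independent of $t$ is satisfied by both matrices, since both lie in $M(E_k)$. Therefore $v(y_ky_k^T,\cdot)=v(Y_k,\cdot)$, and $\{y_ky_k^T\}$ is itself a run of the algorithm, with the same $t_k$ and $E_k$.

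If $y_k\to\bar y$ along a subsequence, then $\bar y\bar y^T$ solves the lifted problem by Theorem 4.1. So $\bar y$ gives a solution of the filter problem by Theorem 3.1. For (EC), boundedness and the uniqueness of $x^*$ yield convergence of the whole sequence. □

## 6 Conclusion

For continuous constraint data, the convergence theorem of Li et al. (2007) follows from inequality (2) and one passage to the limit. The proof does not use compactness of the discretized feasible sets. It therefore also justifies the algorithm for the lifted EC and robust EC problems whenever the EC problem is feasible.
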